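\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\vR}{\mathbf{R}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\dotp}[1]{\langle #1\rangle}
\newcommand{\ox}{\overline{x}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Convergence rates of the forward-Douglas-Rachford\\
splitting scheme from a single inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forward-Douglas-Rachford splitting (FDRS) minimizes the sum of a nonsmooth and a
smooth convex function over a closed subspace of a Hilbert space. Davis proved that
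its objective error is $O(1/(k+1))$ at the averaged iterates and $o(1/\sqrt{k+1})$ at
the last iterate.

We deduce both rates from one elementary inequality, which compares the FDRS steps
taken from two arbitrary points. The proof uses no theory of averaged operators and no
estimate on the gradients along the iteration. It covers all of Davis's stepsizes and
relaxation parameters, and its constants are no larger than the ones he obtains. His
sublinear rates under strong convexity and under Lipschitz differentiability follow in
a few more lines. We also correct a misprint in the original ergodic bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

A splitting method solves a structured problem by handling one term at a time.
Douglas-Rachford splitting (DRS) uses a proximal step for each of two
functions~\cite{LM}, and forward-backward splitting uses a gradient step for one of
them. The FDRS algorithm of Brice\~no-Arias~\cite{BA} draws on both to solve
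\begin{equation}\label{eq:problem}
\operatorname*{minimize}_{x\in V}\; f(x)+g(x),
\end{equation}
where $V$ is a closed subspace of a real Hilbert space $\cH$, the functions $f$ and $g$
are convex, and $g$ is smooth. An iteration costs one projection onto $V$, one
projected gradient of $g$, and one proximal step for $f$.

The main result of Davis~\cite[Theorems 3.1 and 3.4]{Davis} gives the ergodic and
nonergodic rates of the objective error of FDRS in this generality. The purpose of this
paper is to give it a short and self-contained proof.

\subsection{Goals, challenges, and approaches}

The proof in~\cite{Davis} has two layers. The first controls the fixed-point residual.
It shows that the FDRS operator is averaged, by a composition theorem from~\cite{CY},
and then applies the rates of~\cite{DY1} for averaged operators. The second relates the
objective error to the residual through separate upper and lower inequalities. The
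upper one contains a cross term between the gradient and the residual, and this term is
the main obstacle. For the ergodic rate it is handled by a summability theorem for the
gradients~\cite[Proposition 1.2]{Davis}. For the nonergodic rate it is handled by a
uniform bound on them.

Our observation is that the second layer is already contained in the first. The
residual is controlled by the monotonicity of subgradients, and each monotonicity
inequality is the sum of two subgradient inequalities. When one of the two points is a
solution, the slack in one half of this sum is the objective error, up to a term linear
in the residual. We keep a fraction $s$ of that half and use all the remaining slack to
absorb the cross term. The result is Proposition~\ref{prop:main}, which we use as
follows.
\begin{enumerate}
\item The largest $s$ that the relaxation parameters permit gives a telescoping sum,
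and hence the ergodic rate (Theorem~\ref{thm:ergodic}).
\item The value $s=0$ gives the rate of the residual, and $s=1$ transfers it to the
objective error (Theorem~\ref{thm:nonergodic}).
\item The same computation gives the sublinear rates of~\cite{Davis} for strongly
convex and for smooth problems (Theorems~\ref{thm:strong} and~\ref{thm:smooth}). These
are not needed for the main result.
\end{enumerate}
The upper ergodic bound displayed in~\cite[Theorem 3.1]{Davis} differs in one term from
the last line of its proof, and as displayed it is false
(Appendix~\ref{app:misprint}). We recover the bound that is proved there. We do not
revisit the results of~\cite{Davis} on linear convergence or on sharpness.

Several ingredients come from earlier work. The case $s=0$ of
Proposition~\ref{prop:main} is the known averagedness of the FDRS operator, which
extends to three-operator splitting~\cite{DY2}. The arguments closest to ours are the
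direct ones of Pedregosa~\cite[Lemma 1]{Ped} and of Arag\'on-Artacho and
Torregrosa-Bel\'en~\cite[Lemma 3.2 and Theorem 3.3]{AT}. Our
identity~\eqref{eq:identity} is their computation with the slack retained, and we
follow them in proving that the residual decreases. They do not bound function values,
so their arguments replace only the first layer of~\cite{Davis}.

Molinari, Liang, and Fadili~\cite{MLF} measure the progress of unrelaxed FDRS by a
Bregman divergence, with both functions evaluated at the same point. Ergodic bounds on
the primal-dual gap of unrelaxed three-operator splitting appear in~\cite{PG,NSJM}.
Dai and Yan~\cite{DaiYan} obtain ergodic gap bounds for primal-dual methods with large
stepsizes by combining a gap inequality with a separate descent inequality. For DRS
with a smooth term, Liu and Hu~\cite[proof of Corollary 7]{LH} subtract the linear part
at a minimizer and absorb a cross term by~\eqref{eq:smooth}, much as we do when $s=1$.

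\subsection{Notation and facts}

We write $P_V$ for the orthogonal projection onto $V$ and $\partial f$ for the
subdifferential of $f$. For closed, proper, and convex $f$, the point
$\prox_{\gamma f}(y)$ is the unique $x$ with $(y-x)/\gamma\in\partial f(x)$, and the
map $\prox_{\gamma f}$ is nonexpansive~\cite{BC}.

We use two standard facts. First, let $\varphi$ be convex with $(1/\beta)$-Lipschitz
gradient. Then the descent lemma
$\varphi(x+v)\le\varphi(x)+\dotp{\nabla\varphi(x),v}+\|v\|^2/(2\beta)$ holds, and
\begin{equation}\label{eq:smooth}
\varphi(x)-\varphi(y)-\dotp{\nabla\varphi(y),x-y}
\ge\frac{\beta}{2}\|\nabla\varphi(x)-\nabla\varphi(y)\|^2
\qquad\text{for all }x,y\in\cH;
\end{equation}
see~\cite[Theorem 18.15]{BC}. Indeed, $y$ minimizes
$\psi:=\varphi-\dotp{\nabla\varphi(y),\cdot}$, so the descent lemma gives
$\psi(y)\le\psi(x-\beta\nabla\psi(x))\le\psi(x)-(\beta/2)\|\nabla\psi(x)\|^2$.

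Second, as in~\cite[Lemma 3]{DY1}, a nonnegative, nonincreasing, and summable sequence
$(a_j)_{j\ge0}$ satisfies
\begin{equation}\label{eq:sequence}
(k+1)a_k\le\sum_{i=0}^{k}a_i
\qquad\text{and}\qquad
(k+1)a_k\le2\sum_{i=\lfloor k/2\rfloor}^{k}a_i\longrightarrow0,
\end{equation}
because every summand is at least $a_k$.

\subsection{Assumptions}

The following are in force throughout. They are implied by the assumptions
of~\cite{Davis}.

\begin{assump}[Convexity and smoothness]
The function $f:\cH\to(-\infty,\infty]$ is closed, proper, and convex, and
$g:\cH\to\vR$ is convex and differentiable. The gradient
$\nabla h=P_V\circ\nabla g\circ P_V$ of $h:=g\circ P_V$ is $(1/\beta_V)$-Lipschitz for
some $\beta_V\in(0,\infty)$.
\end{assump}

\begin{assump}[Solvability]\label{as:solution}
There are $x\in V$ and $p\in\partial f(x)$ with $p+\nabla g(x)\in V^\perp$, or
equivalently $p+\nabla h(x)\in V^\perp$.
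\end{assump}

\subsection{The FDRS algorithm}\label{sec:algorithm}

Fix a stepsize $\gamma\in(0,2\beta_V)$ and put $\theta:=\gamma/(2\beta_V)\in(0,1)$. To
each $z\in\cH$ we attach two points and a residual:
\begin{equation}\label{eq:points}
x_h:=P_Vz,\qquad
x_f:=\prox_{\gamma f}\bigl(2x_h-z-\gamma\nabla h(x_h)\bigr),\qquad
r:=x_h-x_f.
\end{equation}
A superscript on $z$ is inherited by everything attached to it. Given $z^0\in\cH$ and
relaxation parameters $\lambda_k>0$, FDRS is the iteration
\begin{equation}\label{eq:FDRS}
z^{k+1}=z^k-\lambda_kr^k.
\end{equation}
With $\Lambda_k:=\sum_{i=0}^k\lambda_i$, its ergodic iterates are
$\ox_f^k:=\Lambda_k^{-1}\sum_{i=0}^k\lambda_ix_f^i$ and
$\ox_h^k:=\Lambda_k^{-1}\sum_{i=0}^k\lambda_ix_h^i$.

In~\cite{Davis} the iteration is written $z^{k+1}=(1-\lambda_k)z^k+\lambda_kTz^k$, where
\[
T=\tfrac12\bigl(I+(2\prox_{\gamma f}-I)\circ(2P_V-I)\bigr)\circ(I-\gamma\nabla h).
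\]
The two forms agree. Since $\nabla h(z)=\nabla h(x_h)\in V$, the point
$(2P_V-I)(z-\gamma\nabla h(z))$ is the argument of $\prox_{\gamma f}$
in~\eqref{eq:points}, and so $Tz=z-r$. The constant $\alpha^V_{\mathrm{FDRS}}$
of~\cite{Davis} equals $1/(2-\theta)$.

\section{Subgradients and the fundamental inequality}

This section expresses the objective error through the slack in two subgradient
inequalities, and then bounds that slack.

\subsection{A subgradient representation of FDRS}

Attach to $z$ also the gradient $q:=\nabla h(x_h)$ and the subgradient
$p:=(2x_h-z-\gamma q-x_f)/\gamma\in\partial f(x_f)$ produced by the proximal step.
Rearranging the definition of $p$ gives
\begin{equation}\label{eq:rep}
\gamma(p+q)=r-(z-x_h),\qquad\text{where } z-x_h\in V^\perp.
\end{equation}
For $z,z'\in\cH$, define the \emph{gap}
\[
D(z,z'):=\bigl[f(x_f)-f(x_f')-\dotp{p',x_f-x_f'}\bigr]
+\bigl[h(x_h)-h(x_h')-\dotp{q',x_h-x_h'}\bigr].
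\]
The first bracket is nonnegative, and~\eqref{eq:smooth} applies to the second. Hence
\begin{equation}\label{eq:gaplower}
D(z,z')\ge\frac{\beta_V}{2}\|q-q'\|^2.
\end{equation}

\subsection{Optimality conditions and the objective error}

A \emph{fixed point} is a point $z^*$ with $r^*=0$. One exists: if $x$ and $p$ are as in
Assumption~\ref{as:solution}, then $z=x-\gamma(p+\nabla h(x))$ has $x_h=x$ and
$x_f=\prox_{\gamma f}(x+\gamma p)=x$. From now on $z^*$ is any fixed point, and
\[
x^*:=x_h^*=x_f^*,\qquad d_k:=\|z^k-z^*\|,\qquad R:=d_0,\qquad D_k:=D(z^k,z^*).
\]
For $x\in\operatorname{dom}f$ and $y\in V$, the \emph{objective error} is
\[
E(x,y):=f(x)+h(y)-f(x^*)-h(x^*).
\]
By~\eqref{eq:rep}, the vector $\gamma(p^*+q^*)=x^*-z^*$ is orthogonal to $y-x^*$.
Therefore
\begin{equation}\label{eq:error}
\begin{split}
E(x,y)+\dotp{p^*,y-x}
={}&\bigl[f(x)-f(x^*)-\dotp{p^*,x-x^*}\bigr]\\
&+\bigl[h(y)-h(x^*)-\dotp{q^*,y-x^*}\bigr].
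\end{split}
\end{equation}
The right side is a nonnegative convex function of $(x,y)$, and it equals $D_k$ at
$(x_f^k,x_h^k)$. Its nonnegativity is the lower bound used in~\cite{Davis}. Taking
$x=y$ shows that $x^*$ solves~\eqref{eq:problem}.

\subsection{The fundamental inequality}

\begin{proposition}[Fundamental inequality]\label{prop:main}
For all $z,z'\in\cH$ and $s\in[0,1]$,
\begin{equation}\label{eq:main}
s\gamma D(z,z')+\Bigl(1-\frac{\theta}{2-s}\Bigr)\|r-r'\|^2\le\dotp{r-r',z-z'}.
\end{equation}
\end{proposition}

\begin{proof}
Write $\Delta z=z-z'$, $\Delta r=r-r'$, and so on. The function values cancel in
$M:=D(z,z')+D(z',z)$, leaving
$M=\dotp{\Delta p,\Delta x_f}+\dotp{\Delta q,\Delta x_h}$. Substitute
$\Delta x_f=\Delta x_h-\Delta r$ and use~\eqref{eq:rep} twice, the first time together
with $\Delta x_h\in V$:
\begin{equation}\label{eq:identity}
\begin{split}
\gamma M&=\dotp{\gamma(\Delta p+\Delta q),\Delta x_h}-\dotp{\gamma\Delta p,\Delta r}\\
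&=\dotp{\Delta r,\Delta x_h-\gamma\Delta p}
=\dotp{\Delta r,\Delta z-\Delta r+\gamma\Delta q}.
\end{split}
\end{equation}
Now apply~\eqref{eq:gaplower} to $(1-s)D(z,z')$ and to $D(z',z)$, and complete the
square:
\begin{equation}\label{eq:split}
M-sD(z,z')\ge\frac{(2-s)\beta_V}{2}\|\Delta q\|^2
\ge\dotp{\Delta r,\Delta q}-\frac{\|\Delta r\|^2}{2(2-s)\beta_V}.
\end{equation}
Multiply by $\gamma$ and insert~\eqref{eq:identity}. The term
$\gamma\dotp{\Delta r,\Delta q}$ cancels, and~\eqref{eq:main} remains.
\end{proof}

By~\eqref{eq:FDRS}, we have
$d_k^2-d_{k+1}^2=2\lambda_k\dotp{r^k,z^k-z^*}-\lambda_k^2\|r^k\|^2$. For the pair
$(z^k,z^*)$, inequality~\eqref{eq:main} can thus be written as
\begin{equation}\label{eq:step}
2s\gamma\lambda_kD_k+\lambda_k\Bigl(2-\lambda_k-\frac{2\theta}{2-s}\Bigr)\|r^k\|^2
\le d_k^2-d_{k+1}^2.
\end{equation}

\section{Objective convergence rates}

It remains to choose $s$.

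\subsection{Ergodic convergence rates}

\begin{theorem}[Ergodic rate]\label{thm:ergodic}
Let $\delta>0$, suppose that $0<\lambda_j\le2-\theta-\delta$ for all $j$, and put
$\kappa:=\max\{1,(\theta+\delta)/(2\delta)\}$. Then for all $k\ge0$ we have
$\|\ox_f^k-\ox_h^k\|\le2R/\Lambda_k$ and
\begin{equation}\label{eq:erg1}
-\frac{2\|p^*\|R}{\Lambda_k}\le E(\ox_f^k,\ox_h^k)
\le\frac{\kappa R^2+4\gamma\|p^*\|R}{2\gamma\Lambda_k}.
\end{equation}
Moreover,
\begin{equation}\label{eq:erg2}
E(\ox_f^k,\ox_h^k)
\le\frac{\|z^0-x^*\|^2+4\gamma\|\nabla h(x^*)\|R+(\kappa-1)R^2}{2\gamma\Lambda_k}.
\end{equation}
\end{theorem}

\begin{proof}
Take $s=1/\kappa$. Then $2\theta/(2-s)\le\theta+\delta$, so the coefficient of
$\|r^k\|^2$ in~\eqref{eq:step} is nonnegative, and
\begin{equation}\label{eq:telescope}
0\le2\gamma\lambda_kD_k\le\kappa(d_k^2-d_{k+1}^2).
\end{equation}
In particular $d_{k+1}\le R$, so $v:=\Lambda_k(\ox_h^k-\ox_f^k)=z^0-z^{k+1}$ has norm at
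most $2R$. Jensen's inequality for the function in~\eqref{eq:error} gives
\[
0\le2\gamma\Lambda_kE(\ox_f^k,\ox_h^k)+2\gamma\dotp{p^*,v}
\le2\gamma\sum_{i=0}^k\lambda_iD_i\le\kappa(R^2-d_{k+1}^2),
\]
which proves~\eqref{eq:erg1}. To get~\eqref{eq:erg2}, substitute
$\gamma p^*=x^*-z^*-\gamma\nabla h(x^*)$ in the same line and use
$R^2-d_{k+1}^2+2\dotp{z^*-x^*,v}=\|z^0-x^*\|^2-\|z^{k+1}-x^*\|^2$.
\end{proof}

\begin{remark}\label{rem:ergodic}
The hypothesis of~\cite[Theorem 3.1]{Davis} is that, for some $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:davis}
0<\lambda_j<(1-\varepsilon)(2-\theta+\varepsilon)
=2-\theta-\varepsilon^2-\varepsilon(1-\theta)\qquad\text{for all }j.
\end{equation}
Theorem~\ref{thm:ergodic} then applies with $\delta=\varepsilon^2$, and
\[
\kappa-1\le\frac{\theta}{\varepsilon^2}\le
C_\varepsilon:=\frac{(1+\varepsilon)\gamma}{\varepsilon^3(2\beta_V-\gamma)}.
\]
The upper bound proved in~\cite{Davis} is~\eqref{eq:erg2} with $C_\varepsilon$ in place
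of $\kappa-1$. The lower bound and the bound on $\|\ox_f^k-\ox_h^k\|$ are the same as
ours, with $p^*$ written $\widetilde\nabla f(x^*)$. In our lower bounds, $p^*$ may be
replaced by any $p\in\partial f(x^*)$ with $p+q^*\in V^\perp$,
because~\eqref{eq:error} and its nonnegativity use nothing else.
\end{remark}

\subsection{Nonergodic convergence rates}

\begin{theorem}[Nonergodic rate]\label{thm:nonergodic}
Suppose that $\underline\tau:=\inf_{j\ge0}\lambda_j(2-\theta-\lambda_j)>0$. Then for all
$k\ge0$ we have $\|x_f^k-x_h^k\|\le R/\sqrt{\underline\tau(k+1)}$ and
\begin{equation}\label{eq:nonerg}
-\frac{\|p^*\|R}{\sqrt{\underline\tau(k+1)}}\le E(x_f^k,x_h^k)
\le\frac{(R+\gamma\|p^*\|)R}{\gamma\sqrt{\underline\tau(k+1)}}.
\end{equation}
Both $\|x_f^k-x_h^k\|$ and $|E(x_f^k,x_h^k)|$ are $o(1/\sqrt{k+1})$.
\end{theorem}

\begin{proof}
First take $s=0$. Then~\eqref{eq:step} gives $d_k\le R$ and
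$\underline\tau\sum_{i=0}^\infty\|r^i\|^2\le R^2$. Put $e:=r^{k+1}-r^k$.
Inequality~\eqref{eq:main} for the pair $(z^{k+1},z^k)$ reads
$(2-\theta)\|e\|^2\le-2\lambda_k\dotp{e,r^k}$. Since $0<\lambda_k<2-\theta$, it follows
that
\[
\|r^{k+1}\|^2-\|r^k\|^2=\|e\|^2+2\dotp{e,r^k}\le0.
\]
So~\eqref{eq:sequence}, with $a_k=\|r^k\|^2$, proves both claims about
$\|x_f^k-x_h^k\|=\|r^k\|$.

Next take $s=1$ in~\eqref{eq:main}, for the pair $(z^k,z^*)$. Since $\theta<1$,
\[
0\le\gamma D_k\le\dotp{r^k,z^k-z^*}\le R\|r^k\|.
\]
The claims about $E$ follow, because $E(x_f^k,x_h^k)=D_k-\dotp{p^*,r^k}$
by~\eqref{eq:error}.
\end{proof}

\begin{remark}
Theorem 3.4 of~\cite{Davis} is the same statement with the factor $R+\gamma\|p^*\|$
replaced by $(1+\gamma/\beta_V)R+\|z^*-x^*\|+\gamma\|\nabla h(x^*)\|$. That factor is at
least as large, because $\gamma p^*=x^*-z^*-\gamma\nabla h(x^*)$.
\end{remark}

This completes the proof of the main result. As in~\cite[Corollaries 3.3
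and 3.5]{Davis}, a Lipschitz condition lets us evaluate both functions at one feasible
point.

\begin{corollary}[Rates with Lipschitz $f$]
Let $f$ be $L$-Lipschitz on the closed ball with center $x^*$ and radius $R$. Under the
hypotheses of Theorems~\ref{thm:ergodic} and~\ref{thm:nonergodic}, respectively,
\begin{align*}
0&\le E(\ox_h^k,\ox_h^k)\le E(\ox_f^k,\ox_h^k)+2LR/\Lambda_k,\\
0&\le E(x_h^k,x_h^k)\le E(x_f^k,x_h^k)+LR/\sqrt{\underline\tau(k+1)}.
\end{align*}
In the second case, $E(x_h^k,x_h^k)=o(1/\sqrt{k+1})$.
\end{corollary}

\begin{proof}
Adding two copies of~\eqref{eq:smooth} gives
$\dotp{\Delta q,\Delta z}\ge\beta_V\|\Delta q\|^2$, so $I-\gamma\nabla h$ is
nonexpansive. Hence so are $z\mapsto x_h$ and
$z\mapsto x_f=\prox_{\gamma f}\bigl((2P_V-I)(z-\gamma\nabla h(z))\bigr)$. As $d_k\le R$,
the points $x_f^k$, $x_h^k$ and their averages lie in the ball. For $x$ and $y\in V$ in
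the ball, $0\le E(y,y)\le E(x,y)+L\|x-y\|$. Now apply the two theorems.
\end{proof}

\begin{remark}
The iteration is known to converge for $\gamma<4\beta_V$ with suitable
relaxation~\cite{AT}, and both theorems extend to that range. The proofs of
Proposition~\ref{prop:main} and Theorem~\ref{thm:ergodic} never use $\theta<1$. If
$1\le\theta<2$, take $s=2-\theta$ instead of $s=1$ in the proof of
Theorem~\ref{thm:nonergodic}. The only change is that $R+\gamma\|p^*\|$ becomes
$R/(2-\theta)+\gamma\|p^*\|$.
\end{remark}

\section{Strong convexity}

Let $f$ and $g$ be strongly convex with moduli $\mu_f,\mu_g\ge0$. Let $\beta_f>0$ be
such that $\nabla f$ is $(1/\beta_f)$-Lipschitz, or put $\beta_f=0$ if no smoothness is
assumed. The quantity estimated in~\cite[Theorem 4.1]{Davis} is
\begin{align*}
S_k:={}&\tfrac12\max\{\mu_f\|x_f^k-x^*\|^2,\ \beta_f\|p^k-p^*\|^2\}\\
&+\tfrac12\max\{\mu_g\|x_h^k-x^*\|^2,\ \beta_V\|q^k-q^*\|^2\}.
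\end{align*}
It lies below both halves of the slack, which allows $s$ to exceed $1$.

\begin{theorem}[Rates for $S_k$]\label{thm:strong}
Under the hypothesis of Theorem~\ref{thm:ergodic},
\[
\sum_{i=0}^\infty\lambda_iS_i\le B:=\frac{(1+\theta/\delta)R^2}{4\gamma}
\qquad\text{and}\qquad
\frac{\mu_f}{2}\|\ox_f^k-x^*\|^2+\frac{\mu_g}{2}\|\ox_h^k-x^*\|^2\le\frac{B}{\Lambda_k}.
\]
If also $\underline\lambda:=\inf_j\lambda_j>0$, then $\min_{j\le k}S_j$ is at most
$B/(\underline\lambda(k+1))$ and is $o(1/(k+1))$. Under the hypothesis of
Theorem~\ref{thm:nonergodic}, $S_k$ is at most
$R^2/\bigl((2-\theta)\gamma\sqrt{\underline\tau(k+1)}\bigr)$ and is $o(1/\sqrt{k+1})$.
\end{theorem}

\begin{proof}
By strong convexity and~\eqref{eq:smooth}, both $D(z^k,z^*)$ and $D(z^*,z^k)$ are at
least $S_k$. Their sum $M$ therefore satisfies
\[
M-sS_k\ge(2-s)S_k\ge\frac{(2-s)\beta_V}{2}\|q^k-q^*\|^2\qquad\text{for all }s\in[0,2).
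\]
Use this in place of the first inequality of~\eqref{eq:split}. It shows
that~\eqref{eq:main} for the pair $(z^k,z^*)$, and hence~\eqref{eq:step}, hold for all
$s\in[0,2)$ with $S_k$ in place of $D_k$.

The choice $s=2\delta/(\theta+\delta)$ in~\eqref{eq:step} bounds the series. The next
claims follow from Jensen's inequality and from~\eqref{eq:sequence} with
$a_k=\min_{j\le k}S_j$. The choice $s=2-\theta$ in~\eqref{eq:main} gives
$(2-\theta)\gamma S_k\le R\|r^k\|$, and Theorem~\ref{thm:nonergodic} bounds $\|r^k\|$.
\end{proof}

\begin{remark}
This contains~\cite[Theorem 4.1]{Davis}, whose constants have $C_\varepsilon$ in place
of $\theta/\delta$ and $(1+2\theta)/2$ in place of $1/(2-\theta)$. Both are larger, by
Remark~\ref{rem:ergodic} and because $(1+2\theta)(2-\theta)>2$ for $\theta\in(0,1)$.
\end{remark}

\section{Lipschitz differentiability}

When $f$ is smooth, the error at the feasible point $x_h^k$ is bounded by quantities
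that we have already summed. This recovers~\cite[Theorem 5.2]{Davis}.

\begin{theorem}[Best iterate for smooth $f$]\label{thm:smooth}
Suppose that $f$ is differentiable, that $\nabla f$ is $(1/\beta_f)$-Lipschitz with
$\beta_f>0$, and that $\underline\tau>0$. Then
$\min_{j\le k}E(x_h^j,x_h^j)=o(1/(k+1))$.
\end{theorem}

\begin{proof}
The function $\varphi:=f-f(x^*)-\dotp{p^*,\cdot-x^*}$ is nonnegative. The descent lemma
at $x_f^k$, in the directions $r^k$ and $-r^k$, gives
\[
\varphi(x_h^k)\le\varphi(x_f^k+r^k)+\varphi(x_f^k-r^k)
\le2\varphi(x_f^k)+\|r^k\|^2/\beta_f.
\]
By~\eqref{eq:error}, we get $0\le E(x_h^k,x_h^k)\le2D_k+\|r^k\|^2/\beta_f$. Both
$\lambda_k$ and $2-\theta-\lambda_k$ are at least $\underline\tau/2$, so
$\sum_kD_k<\infty$ by~\eqref{eq:telescope} with $\delta=\underline\tau/2$. Also
$\sum_k\|r^k\|^2<\infty$, by the proof of Theorem~\ref{thm:nonergodic}. Now
apply~\eqref{eq:sequence} to $a_k=\min_{j\le k}E(x_h^j,x_h^j)$.
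\end{proof}

\section{Conclusion}

The objective error of FDRS is, up to a linear term, part of the slack in the usual
estimate for the fixed-point residual. Keeping a fraction of that slack gives
inequality~\eqref{eq:main}. The ergodic rate follows from it by summation, and the
nonergodic rate by the Cauchy-Schwarz inequality.

\appendix
\section{The displayed form of the original ergodic bound}\label{app:misprint}

Under~\eqref{eq:davis}, the proof of~\cite[Theorem 3.1]{Davis} arrives at
\[
E(\ox_f^k,\ox_h^k)\le
\frac{\|z^0-x^*\|^2+4\gamma\|\nabla h(x^*)\|R+C_\varepsilon R^2}{2\gamma\Lambda_k},
\]
which we recovered in Remark~\ref{rem:ergodic}. The statement of that theorem has
$\|z^0-z^*\|^2$ in place of $\|z^0-x^*\|^2$. The following example shows that this
version cannot hold.

Let $\cH=\vR^2$, $V=\vR\times\{0\}$, $f(a,b)=b$, and $g(a,b)=a^2/2$. Take
$\gamma=\beta_V=1$, $\lambda_j\equiv1$, and $\varepsilon=1/4$. Then~\eqref{eq:davis}
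reads $1<21/16$, and $C_\varepsilon=80$. For $z=(a,b)$ we have $x_h=(a,0)$ and
$x_f=(0,-b-1)$. So $z^*=(0,-1)$ and $x^*=\nabla h(x^*)=0$.

Start at $z^0=(0,-1-t)$ with $t>0$. Then $R=t$ and $E(\ox_f^0,\ox_h^0)=t$. The stated
bound is $81t^2/2$, which is smaller than $t$ when $t<2/81$. By~\eqref{eq:erg1}, the
statement can also be repaired by keeping $\|z^0-z^*\|^2$ and replacing
$\nabla h(x^*)$ with $p^*$.

\end{document}
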